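# LEARNING COMPACT REGULAR DECISION PROCESSES FROM FEWER EPISODES THAN PRIOR STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study offline learning of the automaton behind a Regular Decision Process (RDP) when part of that automaton, the *prior*, is known. The guarantee of the ADACT–L algorithm asks for order $1/\mu^2$ visits to every transition of the full product automaton, where $\mu$ is the distinguishability. We give a polynomial-time algorithm that retains this guarantee and improves it polynomially when the unknown automaton does not read some $K$-state component of the prior. For fixed coverage and a fixed language set, the cost falls from $K/\mu^2$ to $K^{3/4}/\mu+K^{1/2}/\mu^2$, although observations, rewards and behaviour may depend arbitrarily on that component. A second algorithm handles any prior and any finite class of candidate automata, and pools evidence along episodes. We prove matching lower bounds. When episodes are long and the errors of wrong candidates recur, four episodes suffice, while three may not.

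## 1 INTRODUCTION

In many Reinforcement Learning (RL) problems, the next observation and reward depend on events far in the past. Regular Decision Processes (Brafman and De Giacomo, 2019) model this dependence with a finite automaton that reads the history. Once the automaton is known, the problem becomes Markovian. Offline algorithms therefore begin by learning the automaton from recorded episodes (Cipollone et al., 2023; Deb et al., 2025).

Our starting point is the paper that introduced ADACT–L (Anonymous, n.d.). It writes the automaton as a cascade of a known prior and an unknown *remainder*, which may have cycles. Its main theorem recovers a minimal remainder from

$$\widetilde{\mathcal O}\left(\frac{C^*_{\mathbf R}\log(1/\delta)\log|\mathcal X|}{d_m^*\,\mu^2}\right) \tag{1}$$

episodes. Here $\mathcal X$ is the set of languages used to distinguish states, $C^*_{\mathbf R}$ is a concentrability coefficient, and $d_m^*$ is the least occupancy of a transition of the *whole* cascade. If the prior records which of $K$ contexts an episode belongs to, (1) is at least of order $K/\mu^2$. This is so even if the remainder has two states and is the same in every context.

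Our first contribution is a polynomial-time state-merging algorithm whose guarantee generalises (1) and can be sublinear in the size of the prior (Theorem 1). Under the hypotheses of (1) alone, it turns the product of logarithms into a sum. Suppose in addition that the remainder does not read a $K$-state component of the prior, and that each of its transitions is covered at all $K$ states. For fixed $\mathcal X$, the bound then becomes

$$\widetilde{\mathcal O}\left(\frac{C^*_{\mathbf R}}{d_m^*}\left(\frac1{K^{1/4}\mu}+\frac1{K^{1/2}\mu^2}\right)\right).$$

The remainder can thus be recovered exactly from a dataset in which most prior states never appear.

Our second contribution is an elimination algorithm for arbitrary priors (Theorems 3 and 4). It needs no coverage assumption and never compares suffixes of different lengths. Its dependence on $\mu$ weakens as episodes get longer.

Our third contribution is a set of lower bounds (Theorem 5). For a constant number of languages and transitions, the first rate is optimal up to an absolute constant. For a constant number of languages and remainder states, the second is optimal up to logarithms.

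### 1.1 RELATED WORK

**Offline RL in RDPs** Cipollone et al. (2023) gave the first PAC guarantee in this setting, and Deb et al. (2025) introduced the language metric. ADACT–L added priors and cycles, and is the closest work to ours. All three descend from state-merging methods for probabilistic automata (Clark and Thollard, 2004; Balle et al., 2013), and each tests transitions of the full automaton individually. We keep the breadth-first construction of ADACT–L and replace its test. Murjani and Patel (2026) decide whether a behaviour policy can distinguish two given RDPs at all. We know of no earlier bound that is sublinear in a prior on which the outputs depend arbitrarily.

**Cascades and reward machines** Ronca et al. (2023) bound the sample complexity of supervised learning of cascades in terms of their components. Letting an automaton read only a label of its input is standard there and in reward machines (Toro Icarte et al., 2018). Our elimination algorithm compares candidates through the common refinement of their partitions, a device used for value functions by Xie and Jiang (2021).

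**Distribution testing** Our test is a conditional independence test. Canonne et al. (2018) show that testing two binary variables over $K$ strata, at constant distance, takes $\Theta(K^{6/7})$ samples. We borrow two ideas from them: estimating a squared dependence from four samples in a stratum, and proving lower bounds by matching three moments. Our exponent is smaller because distinguishability makes every stratum informative. Their hard instances contain uninformative strata, so we need a different construction. The rate $(\sqrt{KL}+L)/\mu^2$ with $L=\log(1/\delta)$ is familiar from identity testing (Diakonikolas et al., 2018), and our mixture calculation follows the method used by Paninski (2008).

## 2 PRELIMINARIES

**Notation** Logarithms are natural. The letter $c$ denotes a positive absolute constant that may change between statements. Our rates are expressed through

$$\Phi(W,L,\nu):=\frac{W^{3/4}L^{1/4}}{\nu}+\frac{\sqrt{WL}}{\nu^2}.$$

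Appendix A lists the main symbols.

### 2.1 LANGUAGE METRICS

Fix a set $\mathcal X$ of $M\ge1$ languages over action-observation-reward triplets. For distributions $p,p'$ on strings, the language metric of Deb et al. (2025) is $L_{\mathcal X}(p,p')=\max_{X\in\mathcal X}|p(X)-p'(X)|$.

### 2.2 EPISODIC RDPS AND CASCADES

An episode is a string $a_0o_0/r_0\cdots a_Ho_H/r_H$ of actions in $\mathcal A$, observations in $\mathcal O$ and rewards, where $a_0$ is a dummy action. We call each pair $ao$ a *symbol*. The history at time $t$ is $h_t=a_0o_0\cdots a_to_t$.

A *semiautomaton* has finitely many states, a start state and deterministic transitions. The prior $\mathbf A_{\mathsf p}$ is a known semiautomaton that reads symbols. In the cascade $\mathbf A_{\mathsf p}\ltimes\mathbf A_{\mathsf r}$, the remainder $\mathbf A_{\mathsf r}$ reads each symbol together with the current prior state. We write $\times$ when neither component reads the other, and $\mathbf B(h)$ for the state of a component $\mathbf B$ after history $h$. The next observation and reward are drawn according to the action and the joint state $(\mathbf A_{\mathsf p}(h),\mathbf A_{\mathsf r}(h))$.

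### 2.3 OFFLINE LEARNING IN EPISODIC RDPS

The dataset $\mathcal D$ consists of $N$ independent episodes from an unknown *regular* behaviour policy, that is, one that depends only on the joint state. A history $h_t$ is *possible* if it has positive probability and $t<H$. We write $p_h$ for the law of the suffix after $h$.

**Assumption 1.** There is $\mu\in(0,1]$ such that, for possible histories $h,h'$ with the same prior state, $L_{\mathcal X}(p_h,p_{h'})=0$ if $\mathbf A_{\mathsf r}(h)=\mathbf A_{\mathsf r}(h')$, and $L_{\mathcal X}(p_h,p_{h'})\ge\mu$ otherwise.

This is the distinguishability hypothesis behind (1), restricted to pairs that share a prior state.

The occupancy of a transition of the full cascade is the probability of taking it at the first step at which its source can be occupied. Let $d_{\mathsf b}$ be the least occupancy, under the behaviour policy, of a transition that this policy can take. In (1), $d_m^*$ is the least occupancy under an optimal policy, and $C^*_{\mathbf R}$ is the largest ratio of optimal to behaviour occupancy. Hence

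$$1/d_{\mathsf b}\le C^*_{\mathbf R}/d_m^*. \tag{2}$$

## 3 NOVEL TECHNIQUES AND CONCEPTS

### 3.1 ACTIVE AND PASSIVE PRIORS

A feature can influence observations and rewards without influencing how the remainder updates its memory.

**Definition 1.** A *split* consists of a known label map $\phi:\mathcal{AO}\to\Lambda$ and a representation of the cascade as

$$\mathbf A_{\mathrm{pas}}\times(\mathbf A_{\mathrm{act}}\ltimes\mathbf A_{\mathsf r}),\qquad \mathbf A_{\mathsf p}=\mathbf A_{\mathrm{pas}}\times\mathbf A_{\mathrm{act}}.$$

The *passive prior* $\mathbf A_{\mathrm{pas}}$ has $K$ states and reads symbols. The *core* $\mathbf A_{\mathrm{act}}\ltimes\mathbf A_{\mathsf r}$ reads only their labels.

Every cascade has the *trivial split*, with $K=1$ and $\phi$ the identity. A split restricts transitions only. The notion of partial independence in the ADACT–L paper also requires the output distributions to factorise, which we do not assume.

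We reserve the start state of the core for the dummy first step, so it is never re-entered. Giving the active prior a fresh start state always arranges this.

An *edge* is a pair $e=(v,\sigma)$ of a core state and a label that is traversed by some possible history. Let $E$ be the number of edges. Let $t(v)$ be the least number of symbols after which the core can be in $v$. Let $\mathcal E_e$ be the event that the core is in $v$ after $t(v)$ symbols and the next symbol has label $\sigma$. Define

$$m_e(w):=\mathbb P(\mathcal E_e\text{ occurs and the passive state after that symbol is }w).$$

**Definition 2.** The *overlap* of a split is

$$d:=\min_{e,e'}\sum_w\min\{m_e(w),m_{e'}(w)\},$$

where $e,e'$ range over edges, possibly equal, whose targets have the same active state.

**Example 1.** Suppose the first observation names one of $K$ contexts, such as a terrain or a user. The passive prior stores the context, and the label omits it. All output probabilities and the behaviour may vary arbitrarily between contexts. If every $\mathcal E_e$ has probability at least $\gamma$ in each context, then $d\ge\gamma$, whereas $d_{\mathsf b}\le1/K$.

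### 3.2 QUARTETS

Suffixes from different passive states cannot simply be pooled. Two edges into the same state may have different mixtures of contexts. The differences between two distinct states may also cancel across contexts. We therefore estimate squared differences within each context.

Suppose episodes are sorted into *strata*, and each stratum into *cells*. An *$n$-quartet* consists of four disjoint groups of $n$ episodes. Groups 1 and 2 come from one cell, and groups 3 and 4 come from another cell of the same stratum. If $\hat p_i(X)$ is the fraction of suffixes in group $i$ that belong to $X$, the *score* of the quartet is

$$Y(X):=\big(\hat p_1(X)-\hat p_3(X)\big)\big(\hat p_2(X)-\hat p_4(X)\big).$$

Its mean is $\Delta(X)^2$, where the *gap* $\Delta(X)$ is the difference between the probabilities of $X$ in the two cells.

A largest family of disjoint $n$-quartets is easy to find. Cut each cell into blocks of $2n$ episodes. Within each stratum, repeatedly pair blocks from the two cells with the most blocks left. We make these choices by a fixed rule that does not inspect the suffixes.

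## 4 ALGORITHM AND PAC ANALYSIS

### 4.1 STATE MERGING WITH A PASSIVE PRIOR

ADACT–Q builds the core breadth-first. Every state other than the start remembers its *founder*, the edge that created it. The input $L$ sets the confidence level.

---

**Function** ADACT–Q$(\mathcal D,\phi,\mathbf A_{\mathrm{pas}},\mathbf A_{\mathrm{act}},\mathcal X,L)$

1. Toss a fair coin for each episode. Create the state $v_0=(z_0,0)$ with depth $0$ and $\mathcal Z(v_0)=\mathcal D$, where $z_0$ is the active start state.
2. For $t=0,\dots,H-1$, each state $v=(z,i)$ of depth $t$, and each label $\sigma$:
   - Put $e=(v,\sigma)$. Let $\mathcal Z(e)$ hold the episodes of $\mathcal Z(v)$ with $\phi(a_to_t)=\sigma$, together with their passive states and suffixes after time $t$. Skip $e$ if this set is empty.
   - Let $z'$ be the successor of $z$ under $\sigma$. Look for a state $v'=(z',j)$ whose founder $e'$ makes TESTDISTINCT$(e,e')$ false.
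   - If there is none, create $v'=(z',j)$ with the least index $j\geq 0$ unused at $z'$, founder $e$, depth $t+1$ and $\mathcal Z(v')=\emptyset$.
   - Set $\hat\tau_{\mathsf r}(i,z\sigma)=j$. If $v'$ has depth $t+1$, add the episodes of $\mathcal Z(e)$ to $\mathcal Z(v')$.
3. Return $\hat\tau_{\mathsf r}$, with unassigned entries set to $0$.

**Function** TESTDISTINCT$(e,e')$

1. Form one stratum for each passive state $w$. Its two cells are the heads episodes of $\mathcal Z(e)$ and the tails episodes of $\mathcal Z(e')$ that have passive state $w$. Let $q_n$ be the largest number of disjoint $n$-quartets.
2. Put $L_1=L$ and $L_2=L+K(1+\log M)$. Let $\mathcal S_2$ contain all maps from passive states to $\mathcal X$, and let $\mathcal S_1$ contain the constant maps.
3. For $i=1,2$, choose $n$ to maximise $n^2q_n$ subject to $q_n\ge L_i$, skipping $i$ if this is impossible. For $\chi\in\mathcal S_i$, score the quartets of stratum $w$ with the language $\chi(w)$. Return true if some $\chi$ gives total score at least $2\sqrt{q_nL_i}/n$.
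4. Return false.

---

The maximum over $\mathcal S_2$ is computed one occupied stratum at a time. The algorithm therefore uses a number of operations polynomial in $N$, $H$ and $M$, counting language membership tests and prior transitions as operations. Appendix B proves the following bound.

**Theorem 1.** *Suppose Assumption 1 holds and the split has overlap $d>0$. Let $\delta\in(0,1)$ and $L\ge\log(4ME^2/\delta)$. If*

$$N\ge\frac cd\left(\frac L{\mu^2}+\min\left\{\frac{K(1+\log M)}{\mu^2},\ \frac{\sqrt M\,K^{3/4}L^{1/4}}{\mu}+\frac{M\sqrt{KL}}{\mu^2}\right\}\right),$$

*then with probability at least $1-\delta$ the output $\hat{\mathbf A}_{\mathsf r}$ of ADACT–Q recovers $\mathbf A_{\mathsf r}$ in the following sense. It has no more states than $\mathbf A_{\mathsf r}$, and for all possible $h,h'$ with the same active state,*

$$\hat{\mathbf A}_{\mathsf r}(h)=\hat{\mathbf A}_{\mathsf r}(h')\iff\mathbf A_{\mathsf r}(h)=\mathbf A_{\mathsf r}(h').$$

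*In particular, it is minimal whenever $\mathbf A_{\mathsf r}$ is.*

**Corollary 2.** *Let $L=\log(4ME^2/\delta)$. Under the hypotheses of (1), ADACT–Q with the trivial split needs $\mathcal O\big(C^*_{\mathbf R}L/(d_m^*\mu^2)\big)$ episodes. With a split in which $K\ge L$ and every $m_e(w)$ is positive, it needs*

$$\mathcal O\left(\frac{C^*_{\mathbf R}}{d_m^*}\left(\frac{\sqrt M}{\mu}\Big(\frac LK\Big)^{1/4}+\frac M{\mu^2}\Big(\frac LK\Big)^{1/2}\right)\right).$$

*Proof.* If $m_e(w)>0$, the event defining it contains a transition of the full cascade taken at the earliest step for its source. Hence $m_e(w)\ge d_{\mathsf b}$, which gives $d\ge Kd_{\mathsf b}$ in the second case. For the trivial split, $d\ge d_{\mathsf b}$ by definition. Apply Theorem 1 and (2). ∎

### 4.2 ARBITRARY PRIORS AND LONG EPISODES

Overlap can vanish, for example when a clock is declared passive. Also, the equality in Assumption 1 can fail for suffixes of different lengths, as Example 4 of the ADACT–L paper shows. Our second algorithm avoids both conditions.

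The prior is now arbitrary, and $K$ bounds the number of its states that are possible at any one time. Outputs and behaviour may also depend on time. Fix $1\le\ell\le H$. The *window* after $h_t$ consists of the next $\min\{\ell,H-t\}$ triplets, and $p_h^\ell$ denotes its law.

**Assumption 2.** Possible histories $h,h'$ with the same length, the same prior state and different remainder states satisfy $L_{\mathcal X}(p^\ell_h,p^\ell_{h'})\ge\mu$.

For $\ell=H$, this follows from Assumption 1.

The learner is given a finite class $\mathcal F\ni\mathbf A_{\mathsf r}$ of remainders with at most $U$ states. The class may contain all such remainders. If it contains only those that ignore the prior, then $\log|\mathcal F|=\mathcal O(U|\mathcal A||\mathcal O|\log U)$, whatever the size of the prior. We measure a candidate by how well it determines the true state:

$$\operatorname{err}_t(\mathbf B):=\min_g\ \mathbb P\big(g(\mathbf A_{\mathsf p}(h_t),\mathbf B(h_t))\ne\mathbf A_{\mathsf r}(h_t)\big),\qquad0\le t<H.$$

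---

**Function** ELIMINATE$(\mathcal D,\mathbf A_{\mathsf p},\mathcal F,\mathcal X,\ell,\delta)$

1. Put $L=\log(4|\mathcal F|MH^2N^2/\delta)$.
2. For all $\mathbf B,\mathbf B'\in\mathcal F$, $0\le j<\ell$ and $1\le n\le N$:
   - At each time $t<H$ with $t\equiv j\pmod\ell$, form strata by $(\mathbf A_{\mathsf p}(h_t),\mathbf B(h_t))$ and cells by $\mathbf B'(h_t)$. Take a largest family of disjoint $n$-quartets.
   - List all these quartets in time order, and score them on their windows.
   - Discard $\mathbf B$ if, for some $X\in\mathcal X$ and $q\ge L$, the first $q$ scores sum to at least $2\sqrt{qL}/n$.
3. Return a surviving candidate with the fewest states, if there is one.

---

**Theorem 3.** *Suppose Assumption 2 holds. Let $\rho,\delta\in(0,1)$, let $J\ge1$ be an integer, and put $\nu=\min\{1,J^{1/4}\mu/\sqrt M\}$. If*

$$N\ge\frac c\rho\,\Phi(KU^2+L,\ L,\ \nu),$$

*then with probability at least $1-\delta$ ELIMINATE returns a candidate $\hat{\mathbf B}$ that has no more states than $\mathbf A_{\mathsf r}$ and satisfies $\operatorname{err}_t(\hat{\mathbf B})<\rho$ for all but at most $\ell(J-1)$ times $t$.*

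With $J=1$, the guarantee covers every time step. For a fixed class and language set, it costs $\widetilde{\mathcal O}((K^{3/4}/\mu+K^{1/2}/\mu^2)/\rho)$ episodes. With $J=\lceil M^2/\mu^4\rceil$, the sample bound no longer involves $\mu$, and the number of exceptional steps does not grow with $H$ for fixed $\ell$. If every inexact candidate has error at least $\rho$ at more than $\ell(J-1)$ times, the output is exact.

Recurring errors allow more. Call $\mathbf B$ *$(s,\gamma)$-recurrently wrong* if the following holds for each $1\le i\le H/s$. There are two triples of states of $(\mathbf A_{\mathsf p},\mathbf B,\mathbf A_{\mathsf r})$ that differ exactly in the last entry. Given any possible first $(i-1)s$ symbols, each triple is occupied after $is$ symbols with probability at least $\gamma$.

**Theorem 4.** *Suppose Assumption 2 holds, $N=4$, and $\lfloor H/s\rfloor\ge52\,\ell M^2L/(\gamma\mu)^4$. With probability at least $1-\delta$, ELIMINATE keeps $\mathbf A_{\mathsf r}$ and discards every $(s,\gamma)$-recurrently wrong candidate.*

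Both theorems are proved in Appendix C. ELIMINATE runs in time polynomial in $|\mathcal F|$, $N$, $H$ and $M$. This can be exponential in the description length of the remainder; see Remark 1.

## 5 LOWER BOUNDS

The following statements apply to all learners, including randomised and computationally unbounded ones. They are proved in Appendix D.

**Theorem 5.** *Let $0<\mu\le1/32$. Each family below has two-state remainders, a known prior and a single language.*

*(a) Let $K\ge1$, $0<d\le1/16$, $0<\delta\le1/8$ and $L=\log(1/\delta)$. There is a family satisfying Assumption 1, with $K$ passive states, seven edges and overlap at least $d$, on which recovery with probability $1-\delta$ requires*

$$N\ge\frac cd\left(\frac L{\mu^2}+\Phi(K,L,\mu)\right).$$

*(b) Let $1\le D\le K$ and $J\ge1$ be integers, and let $0<\rho\le1/24$. There is a family satisfying Assumption 2 with $\ell=1$, $H=2J$, $|\mathcal F|=2^D$ and at most $K+1$ prior states per time step, on which achieving the conclusion of Theorem 3 with probability $7/8$ requires*

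$$N\ge\frac c\rho\,\Phi\big(K,D,\min\{1,J^{1/4}\mu\}\big).$$

*(c) For every even $H$, there is a family satisfying Assumption 2 with $\ell=1$, a timestep prior and two candidates, in which the wrong candidate is always $(2,1/8)$-recurrently wrong. With three episodes, no learner has worst-case success probability above $1/2$.*

Part (a) matches Theorem 1 simultaneously in $K$, $d$, $\mu$ and $\delta$. At $K=1$ it shows that the factor $1/(d\mu^2)$ cannot be reduced without further structure. Part (b) matches Theorem 3 in $K$, $\log|\mathcal F|$, $J$, $\rho$ and $\mu$, up to logarithms. Part (c) shows that the number four in Theorem 4 is optimal.

## 6 CONCLUSIONS

A compact remainder can be learned from a number of episodes sublinear in the size of the prior, even when the outputs depend arbitrarily on the prior. At constant distinguishability the optimal exponent is $3/4$.

Our bounds concern the automaton-learning stage of offline RL. Learning a policy afterwards still requires estimating the outputs. The sublinear bounds depend polynomially on the number of languages, and we have not shown that this dependence, or the dependence on $U$ in Theorem 3, is optimal. We have not evaluated the algorithms experimentally.

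## REFERENCES

Anonymous. Learning compact regular decision processes using priors and cascades. Manuscript, n.d.

B. Balle, J. Castro and R. Gavaldà. Learning probabilistic automata: A study in state distinguishability. *Theoretical Computer Science*, 2013.

R. I. Brafman and G. De Giacomo. Regular decision processes: A model for non-Markovian domains. *IJCAI*, 2019.

C. L. Canonne, I. Diakonikolas, D. M. Kane and A. Stewart. Testing conditional independence of discrete distributions. *STOC*, 2018. arXiv:1711.11560.

R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. *NeurIPS*, 2023.

A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*, 2004.

A. Deb, R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Offline RL in regular decision processes: Sample efficiency via language metrics. *ICLR*, 2025.

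I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

K. Murjani and N. Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527, 2026.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

C. P. Pfleeger. State reduction in incompletely specified finite-state machines. *IEEE Transactions on Computers*, 1973.

A. Ronca, N. A. Knorozova and G. De Giacomo. Automata cascades: Expressivity and sample complexity. *AAAI*, 2023.

R. Toro Icarte, T. Klassen, R. Valenzano and S. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. *ICML*, 2018.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

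## A NOTATION

| Symbol | Meaning |
|---|---|
| $N$, $H$ | Number of episodes; horizon |
| $M$, $\mu$ | Number of languages; distinguishability |
| $K$ | Passive states (Theorem 1), or prior states per time step (Theorem 3) |
| $E$, $d$ | Number of core edges; overlap |
| $\mathcal F$, $U$, $\ell$ | Candidate class; bound on candidate size; window length |
| $Y$, $\Delta$ | Score and gap of a quartet |
| $L$ | Logarithmic confidence level |

## B TECHNICAL LEMMAS

We use Hoeffding's lemma and the following Chernoff bound: a binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.

The first lemma controls sums of scores. It allows quartets to be chosen adaptively, which is needed in Appendix C.

**Lemma 6.** *Suppose a bounded number of $n$-quartets, each with a language, are revealed one at a time. Whether an $i$-th quartet exists, and its gap $\Delta_i$, are determined before its score $Y_i$ is revealed. Given the past, its $4n$ membership indicators are independent and have a common mean within each cell. Fix an integer $q\ge L>0$ and put $T=\sqrt{qL}/n$. Each of the following events has probability at most $e^{-L}$:*

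1. *There are at least $q$ quartets, $\Delta_1=\dots=\Delta_q=0$, and $\sum_{i\le q}Y_i\ge2T$.*
2. *There are at least $q$ quartets, $\sum_{i\le q}\Delta_i^2\ge5T$, and $\sum_{i\le q}Y_i<2T$.*

*Proof.* Given the past, a score has the form $Y=(\Delta+\xi)(\Delta+\xi')$ with $\xi,\xi'$ independent. By Hoeffding's lemma, their moment generating functions are bounded by that of a centred Gaussian of variance $V=1/(2n)$.

The exponent $\theta Y$ is affine in each of $\xi,\xi'$ separately. We may therefore replace them, one after the other, by independent Gaussians $G,G'$ of variance $V$. For $|\theta|V<1$ this gives

$$\mathbb E e^{\theta Y}\le\mathbb E e^{\theta(\Delta+G)(\Delta+G')}=(1-\theta^2V^2)^{-1/2}\exp\left(\frac{\theta\Delta^2}{1-\theta V}\right).$$

For the equality, write the product as $(Z_1^2-Z_2^2)/2$, where $Z_1,Z_2$ are independent Gaussians of variance $V$ with means $\sqrt2\Delta$ and $0$.

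Take $\theta=n\sqrt{L/q}$. Then $\theta V\le1/2$, $\theta T=L$, and $(1-\theta^2V^2)^{-1/2}\le e^{\theta^2V^2}=e^{L/(4q)}$. Hence both

$$\exp\Big(\theta Y_i-2\theta\Delta_i^2-\frac L{4q}\Big)\quad\text{and}\quad\exp\Big(-\theta Y_i+\frac23\theta\Delta_i^2-\frac L{4q}\Big)$$

have conditional mean at most one. Their respective products over $i\le q$, with missing factors set to one, also have mean at most one.

On the first event, the first product is at least $e^{(2-1/4)L}\ge e^L$. On the second event, the second product is at least $e^{(-2+10/3-1/4)L}\ge e^L$. Markov's inequality finishes the proof. ∎

The second lemma shows that enough quartets appear, however unevenly the probability is spread over strata.

**Lemma 7.** *Let $1\le L\le W$ and $0<\nu\le1$. There are positive integers $n,q$, depending only on $W,L,\nu$, with*

$$q\ge L,\qquad qn^2\nu^4\ge25L,$$

*for which the following holds. Suppose $N$ i.i.d. items each fall into at most one cell. Suppose there are at most $W$ disjoint pairs of cells, each pair within a stratum, whose probabilities $(m_i,m_i')$ satisfy $\sum_i\min\{m_i,m_i'\}\ge\rho$. If $N\ge c_0\Phi(W,L,\nu)/\rho$, where $c_0=4\cdot10^4$, then with probability at least $1-2e^{-L}$ there are $q$ disjoint $n$-quartets.*

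*Proof.* Put $\beta=\sqrt{L/W}/\nu^2$ and $\bar\beta=\min\{\beta,1\}$. Then $\Phi(W,L,\nu)=W(\sqrt\beta+\beta)$ and $W\bar\beta^2\ge L$. Choose

$$n=\lceil\beta\rceil,\qquad q=\lceil25W\bar\beta^2\rceil\le26W\bar\beta^2.$$

Then $q\ge L$. Since $n\bar\beta\ge\beta$, we also have $qn^2\nu^4\ge25W\beta^2\nu^4=25L$.

Let $m=\rho/(2001W)$. Using auxiliary randomness, subdivide the $i$-th pair into $\lfloor\min\{m_i,m_i'\}/m\rfloor$ pairs of subcells, each subcell having probability exactly $m$. This produces at least $\rho/m-W=2000W$ disjoint pairs. Call a subcell *full* if it receives at least $2n$ items. Each pair of full subcells supplies a quartet.

First draw a $\mathrm{Poi}(N/2)$ number of items. The subcell counts are then independent Poisson variables with mean $\lambda=Nm/2\ge8(\sqrt\beta+\beta)$.

- If $\beta\le1$, then $n=1$. A subcell is full with probability at least $\mathbb P(\mathrm{Poi}(\sqrt\beta)=2)\ge\beta/6$.
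- If $\beta>1$, then $2n\le4\beta\le\lambda/2$. By Chebyshev's inequality, a subcell is full with probability at least $1-4/\lambda\ge1/2$.

The number of full pairs is therefore binomial with mean at least $2000W\bar\beta^2/36\ge2q$. It is below $q$ with probability at most $e^{-q/4}\le e^{-L}$.

The Poisson sample size is at most $N$ with probability at least $1/2$, and adding items cannot destroy quartets. So the failure probability with exactly $N$ items is at most $2e^{-L}$. ∎

We will repeatedly use the implication

$$qn^2\nu^4\ge25L\quad\Longrightarrow\quad q\nu^2\ge5\sqrt{qL}/n. \tag{3}$$

### B.1 PROOF OF THEOREM 1

Take $c=4c_0$. We first analyse the test on sets defined by the true automaton. These sets do not depend on the decisions of the algorithm.

**Lemma 8.** *Let $e,e'$ be edges whose targets have the same active state. Let $\mathcal Z(e)$ and $\mathcal Z(e')$ consist of the episodes in which $\mathcal E_e$ and $\mathcal E_{e'}$ occur. Under the hypotheses of Theorem 1, TESTDISTINCT correctly decides whether the targets differ, except with probability at most $3Me^{-L}$.*

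*Proof.* Condition on the coins, on each heads episode through the symbol that decides $\mathcal E_e$, and on each tails episode through the symbol that decides $\mathcal E_{e'}$. This fixes the cells, the chosen values of $n$, the quartets and their gaps. Each episode supplies at most one suffix. The suffixes are therefore independent, and they are identically distributed within a cell. Lemma 6 applies conditionally.

Suppose the targets coincide. All gaps vanish by Assumption 1, so the error probability is at most

$$Me^{-L_1}+M^Ke^{-L_2}\le(M+1)e^{-L}.$$

Suppose the targets differ. Every stratum containing a quartet then has a language with gap at least $\mu$ in absolute value. Before conditioning, its two cells have probabilities $m_e(w)/2$ and $m_{e'}(w)/2$. We can thus use Lemma 7 with $\rho=d/2$.

*Case 1: the first term attains the minimum in Theorem 1.* Then $N\ge cL_2/(d\mu^2)$. We have $L_2\ge K$ and $\Phi(L_2,L_2,\mu)\le2L_2/\mu^2$. By Lemma 7, except with probability $2e^{-L}$, the value $n$ chosen for $i=2$ exists and satisfies $q_nn^2\mu^4\ge25L_2$. Let $\chi$ select a separating language in every stratum. The squared gaps then sum to at least $q_n\mu^2$. By (3) and Lemma 6, the test returns true except with a further probability $e^{-L}$.

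*Case 2: the second term is strictly smaller.* Since $M\ge1+\log M$, this forces $K\ge L$. Apply Lemma 7 with $W=K$ and $\nu=\mu/\sqrt M$. Except with probability $2e^{-L}$, the value $n$ chosen for $i=1$ exists and satisfies $q_nn^2\nu^4\ge25L$. Every quartet has $\sum_X\Delta(X)^2\ge\mu^2$. Hence one language, determined by the conditioning, has squared gaps summing to at least $q_n\nu^2$. Again (3) and Lemma 6 apply.

In both cases the error probability is at most $3e^{-L}$. ∎

Each $\mathcal E_e$ has probability at least $d$, so it is missing from the dataset with probability at most $e^{-Nd}\le e^{-L}$. By a union bound, with probability at least $1-4ME^2e^{-L}\ge1-\delta$, every $\mathcal E_e$ is observed and every test in Lemma 8 is correct. We work on this event.

We claim that the following hold at the start of round $t$.

1. The created states correspond bijectively to the core states with $t(v)\le t$, preserving active states and depths.
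2. The processed edges are exactly the edges leaving states with $t(v)<t$. Each has the correct target and the episode set specified in Lemma 8.
3. If $t(v)=t$, then $\mathcal Z(v)$ consists of the episodes that are in $v$ after $t$ symbols.

The claim is immediate for $t=0$. Assume it for $t$. By item 3, round $t$ processes exactly the edges leaving states of depth $t$, with the episode sets of Lemma 8. All its tests are therefore correct. Each edge is sent to its true target if that state has been created, and creates it otherwise.

It remains to check the new layer. Since $\mathbb P(\mathcal E_e)>0$, every edge $e$ from $v$ to $v'$ satisfies $t(v')\le t(v)+1$. Thus the new states have depth $t+1$. Conversely, suppose a possible history reaches $v'$ after exactly $t(v')=t+1$ symbols. Its preceding state $v$ has $t(v)\le t$, and the inequality forces $t(v)=t$. So every state of depth $t+1$ is created, and its episode set is the union formed by the algorithm.

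This proves the claim. After the last round, the learned core agrees with the true core on every edge, up to renaming remainder states separately at each active state. Indices are assigned consecutively at each active state, so the output has no more states than $\mathbf A_{\mathsf r}$. ∎

## C ELIMINATION ALGORITHM

**Lemma 9.** *With probability at least $1-\delta/2$, both of the following hold.*

1. *$\mathbf A_{\mathsf r}$ survives.*
2. *A candidate $\mathbf B$ is discarded whenever, for some $j$ and $n$, its list against $\mathbf B'=\mathbf A_{\mathsf r}$ has at least $q$ quartets, where $q\ge L$ and $qn^2\mu^4\ge25M^2L$.*

*Proof.* Fix $j,n,X$ and a pair $(\mathbf B,\mathbf B')$ that includes $\mathbf A_{\mathsf r}$. Episodes in one cell then share the time, the prior state and the true remainder state. Their windows therefore have the same law.

Reveal the data in the following order. At a sampling time $t$, first reveal all episodes through time $t$, which determines the quartets at that time. Next reveal their windows, one quartet at a time. Then reveal the remaining data through time $t+\ell$. Quartets at one time use disjoint episodes, and their windows end by the next sampling time. Lemma 6 therefore applies.

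There are at most $MH^2N^2$ choices of $(j,n,q,X)$. Exclude the first event of Lemma 6 for all pairs $(\mathbf A_{\mathsf r},\mathbf B')$, and the second for all pairs $(\mathbf B,\mathbf A_{\mathsf r})$. The excluded probability is at most $2|\mathcal F|MH^2N^2e^{-L}=\delta/2$.

For $(\mathbf A_{\mathsf r},\mathbf B')$, all gaps vanish, which proves item 1. For $(\mathbf B,\mathbf A_{\mathsf r})$, Assumption 2 gives $\sum_X\Delta(X)^2\ge\mu^2$ for every quartet. Some language thus has its first $q$ squared gaps summing to at least $q\mu^2/M$. By (3), its scores reach the threshold, which proves item 2. ∎

### C.1 PROOF OF THEOREM 3

Fix $\mathbf B$ and $t$ with $\operatorname{err}_t(\mathbf B)\ge\rho$, and consider the cells of the pair $(\mathbf B,\mathbf A_{\mathsf r})$. In a stratum, order their probabilities as $m_1\ge m_2\ge\cdots$. The stratum contributes $m_2+m_3+\cdots$ to the error. Pair its cells consecutively. The smaller probabilities in these pairs sum to

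$$m_2+m_4+\cdots\ge\tfrac12(m_2+m_3+\cdots).$$

Over all strata, we obtain at most $KU^2$ pairs whose smaller probabilities sum to at least $\rho/2$.

Take $c=2c_0$ and apply Lemma 7 with $W=KU^2+L$. Its integers $n,q$ do not depend on $\mathbf B$ or $t$. Except with probability $2|\mathcal F|He^{-L}\le\delta/2$, every such pair $(\mathbf B,t)$ yields $q$ disjoint $n$-quartets. Assume this event and that of Lemma 9.

Suppose $\mathbf B$ has error at least $\rho$ at more than $\ell(J-1)$ times. At least $J$ of these times share a residue modulo $\ell$. The corresponding list has at least $Jq\ge L$ quartets, and

$$Jq\,n^2\mu^4/M^2\ge qn^2\nu^4\ge25L.$$

So $\mathbf B$ is discarded. Since $\mathbf A_{\mathsf r}$ survives, the output exists and has no more states than $\mathbf A_{\mathsf r}$. ∎

### C.2 PROOF OF THEOREM 4

Fix a recurrently wrong $\mathbf B$. Consider the event that, after $is$ symbols, episodes 1 and 2 occupy the first triple and episodes 3 and 4 occupy the second. Given the first $(i-1)s$ symbols of all four episodes, it has probability at least $\gamma^4$. Each occurrence supplies a $1$-quartet against $\mathbf A_{\mathsf r}$.

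The number of occurrences stochastically dominates a binomial variable with mean at least $52\ell M^2L/\mu^4$. Except with probability $e^{-L}$, one residue class therefore has at least $26M^2L/\mu^4$ quartets. Since $|\mathcal F|e^{-L}\le\delta/2$, a union bound and Lemma 9 complete the proof. ∎

*Remark 1.* Theorem 3 cannot in general be achieved in time polynomial in the description length of the remainder, unless $\mathrm{NP}=\mathrm{RP}$. The argument adapts the classical link between state reduction and colouring (Pfleeger, 1973).

Given a 3-colourable graph with $m$ edges, choose an edge and one of its endpoints uniformly. Show the endpoint, then show the edge, and then give a reward indicating which endpoint was chosen. Let the prior remember the last observation, and let $\mathcal F$ contain all three-state remainders that ignore the prior. Remembering the colour of the endpoint satisfies Assumption 2 with $\mu=1$. Any candidate with $\operatorname{err}_1<1/(2m)$ sends adjacent vertices to different states, and so yields a 3-colouring.

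## D PROOF OF THE LOWER BOUNDS

Write $\operatorname{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$, and let $\operatorname{TV}$ denote total variation distance. The coefficient $\operatorname{BC}$ is jointly concave and multiplicative over products. We use the standard inequalities (see Tsybakov, 2009, Chapter 2)

$$\operatorname{TV}^2\le1-\operatorname{BC}^2,\qquad1-\operatorname{TV}\ge\tfrac12\operatorname{BC}^2. \tag{4}$$

The triangle inequality and $\|\sqrt P-\sqrt R\|_2^2\le\chi^2(P\|R)$ also give

$$1-\operatorname{BC}(P,Q)\le\chi^2(P\|R)+\chi^2(Q\|R). \tag{5}$$

### D.1 TWO FAMILIES THAT AGREE ON THREE SAMPLES

For $\omega=(s_1,s_2,s_3,\zeta)\in\{\pm1\}^4$, let $\alpha=\sqrt{1/16+\zeta\mu}$. Since $\mu\le1/32$, we have $1/6<\alpha<1/3$. Define distributions on $(x,y,r)\in\{\pm1\}^3$ by

$$P^0_\omega=\frac18\Big(1+\alpha(s_1x+s_3r)+\frac{s_1s_3xr}{16}\Big)\Big(1+\frac{s_2y}4\Big),$$

$$P^1_\omega=\frac18\Big(1+\alpha(s_2y+s_3r)+\frac{s_2s_3yr}{16}\Big)\Big(1+\frac{s_1x}4\Big).$$

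Under both, $x$ and $y$ are independent. Each of their values has probability at least $1/3$, and each pair $(x,y)$ has probability at least $1/8$. Under $P^0_\omega$, the variable $r$ depends on $(x,y)$ only through $x$, and

$$\big|P^0_\omega(r=1\mid x=1)-P^0_\omega(r=1\mid x=-1)\big|=\frac{|1/16-\alpha^2|}{1-\alpha^2}\ge\mu. \tag{6}$$

The same holds for $P^1_\omega$ with $y$ in place of $x$. For uniform $\omega$, put $Q_n^b=\mathbb E_\omega(P^b_\omega)^{\otimes n}$.

**Lemma 10.** *We have $Q^0_n=Q^1_n$ for $n\le3$. For every $n$, with $C=10800$,*

$$-\log\operatorname{BC}(Q^0_n,Q^1_n)\le C\min\{n\mu^2,n^2\mu^4\}.$$

*Proof.* Expand the probability of $n\le3$ given samples under $P^0_\omega$. Apart from factors involving $s_2$, each term is a multiple of $(s_1\alpha)^i(s_3\alpha)^j(s_1s_3)^l$ with $i+j+l\le3$. Averaging over $s_1,s_3$ removes the term unless $i+l$ and $j+l$ are both even. In that case $i+j\in\{0,2\}$. Since $\mathbb E\alpha^2=1/16$, replacing $\alpha$ by $1/4$ leaves the mixture unchanged. This replacement turns $P^0_\omega$ into

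$$R=\tfrac18(1+s_1x/4)(1+s_2y/4)(1+s_3r/4).$$

The same argument turns $P^1_\omega$ into $R$, which proves the first claim.

For the second claim, concavity and sign symmetry allow us to fix $s_1=s_2=s_3=1$. Put $\eta=\alpha-1/4$. Then $P^0_\omega=R(1+\eta f)$, where

$$f=\frac{x+r}{(1+x/4)(1+r/4)},\qquad\mathbb E_Rf=0,\qquad\kappa:=\mathbb E_Rf^2=\frac{16}{25}+\frac{16}9<3.$$

The analogous formula holds for $P^1_\omega$. We have $|\eta|=\mu/(\alpha+1/4)\le3\mu$. The identity $\eta/2+\eta^2=\zeta\mu$ gives $|\mathbb E\eta|\le18\mu^2$.

For fixed $\zeta$, inequality (5) gives $1-\operatorname{BC}(P^0_\omega,P^1_\omega)\le54\mu^2$. We use $-\log(1-u)\le2u$ for $0\le u\le1/2$. With concavity and multiplicativity, this yields

$$-\log\operatorname{BC}(Q^0_n,Q^1_n)\le108n\mu^2.$$

This proves the lemma when $n\mu^2\ge1/100$.

Otherwise, let $\eta'$ be an independent copy of $\eta$. For either mixture over $\zeta$, the $\chi^2$-divergence from $R^{\otimes n}$ is

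$$\mathbb E(1+\kappa\eta\eta')^n-1\le n\kappa(\mathbb E\eta)^2+(27n\mu^2)^2\le1701n^2\mu^4.$$

Here we used $e^u\le1+u+u^2$ for $|u|\le1$. By (5), $1-\operatorname{BC}\le3402n^2\mu^4<1/2$. Hence $-\log\operatorname{BC}\le6804n^2\mu^4$. ∎

### D.2 THE HARD RDPS

Fix positive integers $k,D,J$ and $p\in(0,1]$. There are $D$ groups of $k$ contexts, and $H=2J$. Actions are uniform and have no effect. The first observation is each context with probability $p/(kD)$, and is *idle* with probability $1-p$. The initial reward is zero. An idle episode continues with observation $\bot$ and reward zero. The prior stores the time and the first observation.

An instance is specified by $b\in\{0,1\}^D$ and one value of $\omega$ for each context and each round $1\le i\le J$. In round $i$, an episode whose context is in group $g$ draws $(x,y,r)$ from the corresponding $P^{b_g}_\omega$. At time $2i-1$ it shows observation $(g,x,y)$ and reward zero. At time $2i$ it shows observation $\bot$ and reward $(1+r)/2$.

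The remainder $\mathbf B_b$ has states $\pm1$ and starts in $+1$. On $(g,x,y)$ it moves to $x$ if $b_g=0$, and to $y$ if $b_g=1$. On any other observation it moves to $+1$. The process above is an RDP with this remainder. By (6), the language of strings whose first reward is $1$ separates the two remainder states by at least $\mu$ whenever both are possible at the same prior state.

Let $\mathbb P_b$ be the law of the dataset when all the values $\omega$ are drawn independently and uniformly, once for the whole dataset. A worst-case success guarantee also holds under these mixtures.

**Lemma 11.** *Let $\lambda=Np/(kD)$. If $b,b'$ differ in one coordinate, then*

$$-\log\operatorname{BC}(\mathbb P_b,\mathbb P_{b'})\le CJk\min\{\lambda\mu^2,\ 2\lambda^2\mu^4,\ \lambda^4\mu^4\},\qquad\operatorname{TV}(\mathbb P_b,\mathbb P_{b'})\le k\lambda^4.$$

*Proof.* The first observations have the same law under both mixtures. Given them, the data factorise over contexts and rounds, and the factors agree outside one group. Let $n_w$ count the episodes with context $w$ in that group. It is binomial with mean $\lambda$. By Jensen's inequality,

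$$-\log\operatorname{BC}(\mathbb P_b,\mathbb P_{b'})=-\log\mathbb E\prod_w\operatorname{BC}(Q^0_{n_w},Q^1_{n_w})^J\le J\sum_w\mathbb E\big[-\log\operatorname{BC}(Q^0_{n_w},Q^1_{n_w})\big].$$

For $n\ge4$, the number $n^2$ is at most both $2n(n-1)$ and $n(n-1)(n-2)(n-3)$. Hence $\mathbb E[n_w^2\,\mathbb I(n_w\ge4)]\le\min\{2\lambda^2,\lambda^4\}$, and Lemma 10 gives the first bound.

The conditional laws coincide unless some $n_w\ge4$. That event has probability at most $k\lambda^4$, which gives the second bound. ∎

### D.3 PROOF OF THEOREM 5

**Part (a).** Take $D=J=1$, $k=K$ and $p=8d$. Give all contexts one common label, and let every other observation be its own label. The passive prior stores the context. The active prior stores the time and whether the episode is idle. Assumption 1 holds, since histories with the same prior state have the same length.

There are seven edges. The two idle edges and the context edge each have their own active target, and each has probability at least $d$. The four edges labelled by $(x,y)$ satisfy $m_e(w)\ge p/(8K)$ for every $w$. The overlap is therefore at least $d$.

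Recovering the remainder determines $b$, so $1-\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le2\delta$. By (4),

$$-\log\operatorname{BC}(\mathbb P_0,\mathbb P_1)\ge\tfrac12\log\frac1{4\delta}\ge L/6.$$

Lemma 11 now implies

$$\lambda\ge c\max\left\{\frac L{K\mu^2},\ \frac{(L/K)^{1/2}}{\mu^2},\ \frac{(L/K)^{1/4}}\mu\right\}.$$

Substituting into $N=K\lambda/(8d)$ proves the claim.

**Part (b).** Take $k=\lfloor K/D\rfloor\ge K/(2D)$, $p=24\rho$ and $\mathcal F=\{\mathbf B_b:b\in\{0,1\}^D\}$. Let the output be $\mathbf B_{\hat b}$, and write $|\hat b-b|$ for Hamming distance. In a group where the bits differ, the candidate remembers a variable independent of the true state. Hence, at each of the $J$ odd times,

$$\operatorname{err}_t(\mathbf B_{\hat b})\ge\frac p{3D}|\hat b-b|=\frac{8\rho}D|\hat b-b|.$$

Success allows at most $J-1$ exceptional times, so it implies $|\hat b-b|<D/8$. Success with probability $7/8$ thus gives $\mathbb E|\hat b-b|\le D/4$.

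We now use Assouad's argument. For uniform $b$, each coordinate is misestimated with probability at least $(1-\max\operatorname{TV})/2$, where the maximum is over neighbouring pairs. Some neighbours therefore have $\operatorname{TV}\ge1/2$, and so $\operatorname{BC}\le\sqrt3/2$ by (4). Lemma 11 yields

$$k\lambda^4\ge\tfrac12,\qquad Jk\mu^4\lambda^4\ge c,\qquad Jk\mu^4\lambda^2\ge c.$$

Put $\nu=\min\{1,J^{1/4}\mu\}$. Using the first inequality when $\nu=1$ and the other two when $\nu<1$, we obtain

$$\lambda\ge c\big(k^{-1/4}/\nu+k^{-1/2}/\nu^2\big).$$

Therefore $N=kD\lambda/(24\rho)\ge c\,\Phi(K,D,\nu)/\rho$.

**Part (c).** Take $k=D=p=1$ and $J=H/2$, so that the prior only counts time. In each round, every pair $(x,y)$ has probability at least $1/8$, whatever the past. The wrong candidate is thus $(2,1/8)$-recurrently wrong. For $N\le3$, applying Lemma 10 to each round gives $\mathbb P_0=\mathbb P_1$. No learner can identify $b$ with probability above $1/2$ under both. ∎
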